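# Minimax Optimal Junction Trees for Gaussian Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the graph of a Gaussian graphical model is known to lie inside a given graph $H$. We ask how many observations are needed to decide whether an edge $e$ of $H$ is absent or has partial correlation at least $\epsilon$. Nothing is assumed about the other edges, the condition number, or faithfulness. For every $H$, we construct a junction tree test that has error probability $\delta$ using
$$O\Big(w_e+\sqrt{k_e\log(1/\delta)}\,/\epsilon+\log(1/\delta)/\epsilon^2\Big)$$
observations. Here $k_e$ is the number of disjoint indirect paths between the ends of $e$, and $w_e$ is a version of treewidth that counts only the clusters containing $e$. We prove that the last two terms are necessary for every edge of every graph. The first term is also necessary when $H$ is chordal, excludes a fixed minor, or has connectivity proportional to its maximum degree. On each such graph, including every planar graph, the sample complexity of each edge is therefore determined up to a constant factor. For chordal $H$, we also determine the sample complexity of selecting the whole graph under an arbitrary profile of edge strengths.

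## 1 Introduction

Let $X\sim\mathcal N(0,\Theta^{-1})$ be a random vector indexed by $V=\{1,\ldots,p\}$. The nonzero off-diagonal entries of $\Theta$ define a graph $G^*$, and undirected graphical model selection (UGMS) is the task of recovering $G^*$ from $n$ independent copies of $X$.

Vats and Nowak (2014) considered UGMS when a graph $H$ containing $G^*$ is available. They used a junction tree of $H$ to assign a region of vertices to each edge, and learned the edge from that region. For a junction tree with two clusters, and under faithfulness, they gave sufficient conditions suggesting that weak edges in a small cluster become easier to find. They left the analysis of general junction trees open. A more basic question is whether a junction tree is the best way to use $H$.

> **The problem addressed here:** *Given a graph $H$ and one of its edges, how many observations does the best possible method need to learn that edge, and does a junction tree attain this number?*

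We seek an answer for each individual graph and edge, since a worst case over a class of graphs cannot say what a particular $H$ is worth.

### 1.1 Overview of the Results

Two numbers describe an edge $e=(i,j)$. Its *connectivity* $k_e$ is the largest number of internally disjoint paths from $i$ to $j$ in $H-e$. Its *width* $w_e$ is the minimum, over all junction trees of $H$, of the size of the largest cluster that contains both $i$ and $j$. With $\ell=\log(1/\delta)$, our main result is that the minimax sample size is
$$n^*\asymp w_e+\frac{\sqrt{k_e\,\ell}}{\epsilon}+\frac{\ell}{\epsilon^2}.\tag{1}$$

The upper bound in (1) holds for every graph, and so does the necessity of the last two terms. The full lower bound holds for chordal graphs, graphs excluding a fixed minor, and well-connected graphs. For other graphs, we prove it with $w_e$ replaced by an algebraic parameter $\nu_e$.

For the upper bound, we build a separate junction tree for each edge. The clusters containing $e$ have size $O(w_e)$, and at the same time their union has size $O(k_e+1)$. For the lower bound, we show that if no junction tree has small clusters around $e$, then the model contains, as a limit, the model of a large complete graph around $e$. This can happen even when $H$ is planar.

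### 1.2 Consequences for Graphical Model Selection

**Optimality of Junction Trees:** On the graph families above, a junction tree test is within a constant factor of every other method, for each edge and each signal strength up to $1/2$.

**Fewer Observations than the Separator Size:** Every separator of $i$ and $j$ in $H-e$ has at least $k_e$ vertices. The sample partial correlation given a separator is therefore undefined for $n\le k_e$. When the width is small, about $\sqrt{k_e}$ observations suffice for an edge of constant strength, and no graph permits fewer.

**Learning Weak Edges:** For every graph, an edge can be learned from $O(\epsilon^{-2})$ observations if and only if $k_e=O(\epsilon^{-2})$. When all edges are learned together, the usual factor $\log p$ is replaced by a condition on a sum over the edges of $H$. For chordal graphs, this condition is necessary as well as sufficient.

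### 1.3 Related Work

Minimax bounds for UGMS are usually stated over classes of sparse graphs whose edges all have a minimum strength (Wang et al., 2010; Misra et al., 2020). For a single entry of an $s$-sparse precision matrix with bounded spectrum, the optimal rate is $n^{-1/2}+s\log(p)/n$ (Ren et al., 2015; Janková and van de Geer, 2017). Gao et al. (2025) relate optimal structure learning to conditional independence testing for poly-forests. Devroye et al. (2020) obtain rates for each fixed graph, for the different problem of learning the distribution.

When $H$ is known, the classical test conditions on a separator and uses $O(k_e+\ell/\epsilon^2)$ observations. In a chordal graph, an edge that lies in only one clique can be tested inside that clique (Frydenberg and Lauritzen, 1989). To our knowledge, matching bounds for a given graph and a general edge have not been obtained before.

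We build on the following ideas.

1. Our statistic is a block of the unbiased estimator for decomposable models of Wiesel et al. (2010). We contribute the choice of the decomposable model and a sharp deviation bound when $n$ is far below the dimension.
2. The parameter $\nu_e$ is a rooted variant of the parameter $\nu$ of Colin de Verdière (1998), who showed that triangular grids have large $\nu$. Our bound for well-connected graphs follows Lovász et al. (1989) and van der Holst (2008).
3. Kelner et al. (2021) used grid minors and ill-conditioned Gaussian models to prove lower bounds for the preconditioned Lasso. Our lower bounds concern edge testing and apply to all tests. They also use the standard random sign mixtures of signal detection (Ingster and Suslina, 2003).
4. Marx et al. (2017) attach prescribed roots to a grid minor, with a quadratic loss in its size. We need two sets of roots and a linear loss. We prove this in Appendix C, starting from the grid theorem of Demaine and Hajiaghayi (2008).

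### 1.4 Paper Organization

- Section 2 defines the problems and the graph parameters.
- Section 3 constructs a junction tree for a given edge.
- Section 4 uses this junction tree to test the edge.
- Section 5 describes the obstruction behind the width term.
- Section 6 states and discusses the main theorems.
- Section 7 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph Theoretic Concepts

We use the following notation for a graph $G$.

- Boundary $\partial_GQ$: the vertices outside $Q$ that have a neighbor in $Q$.
- Linkage: a family of vertex-disjoint paths. A single vertex counts as a path.
- Minor: a graph obtained by contracting disjoint connected *branch sets* and deleting vertices and edges.
- $\mathcal L(G)$: the symmetric matrices whose entry $(u,v)$ is zero whenever $u\ne v$ are nonadjacent.

Throughout, $e=(i,j)$ is an edge of $H$, also regarded as the set $\{i,j\}$. We put $W=H-\{i,j\}$, and let $A$ and $B$ be the sets of neighbors of $i$ and of $j$ in $W$. A set of vertices of $W$ is *two-sided* if it meets both $A$ and $B$. The constants in our bounds are absolute unless a dependence is indicated.

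### 2.2 Edge Testing and Graph Selection

The model $\mathcal P(H)$ consists of all positive definite matrices $\Theta\in\mathcal L(H)$. We write $\Sigma=\Theta^{-1}$. The partial correlation of $e$ is $\rho_e=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. We assume that $0<\epsilon\le1/2$ and $0<\delta\le1/100$, and write $\ell=\log(1/\delta)$.

**Definition 1 (Edge testing).** The number $n^*(H,e,\epsilon,\delta)$ is the least $n$ for which some test of $\rho_e=0$ against $|\rho_e|\ge\epsilon$ has both error probabilities at most $\delta$, uniformly over $\mathcal P(H)$.

**Definition 2 (Graph selection).** Fix a strength $\epsilon_e\in(0,1/2]$ for each edge of $H$. An estimate $\widehat G$ *succeeds* if
$$\{e:|\rho_e|\ge\epsilon_e\}\subseteq E(\widehat G)\subseteq E(G^*).$$
The number $N^*$ is the least $n$ for which some estimator succeeds with probability at least $1-\delta$ for every $\Theta\in\mathcal P(H)$.

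If every true edge has at least its prescribed strength, success means that $\widehat G=G^*$.

### 2.3 Junction Trees

A *junction tree*, or tree decomposition, of $H$ is a tree whose nodes are subsets of $V$, called clusters. Each vertex and each edge of $H$ must lie in a cluster, and the clusters containing any one vertex must form a subtree. The treewidth $\mathrm{tw}(H)$ is one less than the smallest achievable maximum cluster size.

The clusters that contain $e$ form a subtree. Following Vats and Nowak (2014), we denote their union by $\overline R$.

**Definition 3 (Connectivity and width).** The connectivity $k_e$ is the largest size of a linkage from $A$ to $B$ in $W$. The width $w_e$ is the least $w$ such that, in some junction tree of $H$, every cluster containing $e$ has at most $w$ vertices.

By Menger's theorem, some set $S$ of $k_e$ vertices meets every path from $A$ to $B$ in $W$. There is a junction tree in which $S\cup e$ is the only cluster containing $e$. Hence
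$$2\le w_e\le\min\{k_e+2,\ \mathrm{tw}(H)+1\}.$$

## 3 Constructing a Junction Tree for an Edge

A junction tree that attains $w_e$ may have a very large region $\overline R$. The junction tree built from $S$ has a small region but may have a large cluster. In this section, we make both quantities small at once.

Let $\tau$ be the least integer with the following property. For every $T\subseteq V(W)$, there is a set $Z(T)$ of at most $\tau$ vertices such that each two-sided component of $W-Z(T)$ contains at most half of $T$. Algorithm 1 adapts the balanced separator recursion of Robertson and Seymour (1995) to this property.

> **Algorithm 1: Junction tree for the edge $e$**
>
> Create the root cluster $e$, and declare each component of $W$ to be pending at the root. Process each pending set $D$ as follows, attaching the new cluster to the cluster at which $D$ is pending.
>
> 1. If $D$ is not two-sided, create the leaf cluster $D\cup\partial_HD$.
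> 2. If $D$ is two-sided and $|D\cap S|\le2\tau$, let $Z=D\cap S$.
> 3. If $D$ is two-sided and $|D\cap S|>2\tau$, let $Z=D\cap\big(Z(\partial_WD)\cup Z(D\cap S)\big)$.
>
> In Cases 2 and 3, create the cluster $Z\cup\partial_HD$, and declare the components of $W[D]-Z$ to be pending at it.

**Proposition 4.** We have $\tau+2\le w_e\le6\tau+2$. Algorithm 1 outputs a junction tree in which every cluster containing $e$ has at most $6\tau+2$ vertices and $|\overline R|\le3k_e+2$.

*Proof.* See Appendix A. ∎

## 4 Testing an Edge over a Region

Root a junction tree at a cluster containing $e$. List its clusters so that each follows its parent and those containing $e$ come first. Order the vertices by their first appearance in this list, starting with $i$ and $j$. For $v\notin e$, let $pa(v)$ be the set of earlier vertices in the first cluster containing $v$, and let $q_v=|pa(v)|$. Then $e\subseteq pa(v)$ exactly when $v\in\overline R$.

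Let $\mathbf X_P$ be the $n\times|P|$ matrix of observations on a set $P\supseteq e$. Let $J_P$ be the $2\times2$ block of $(\mathbf X_P^\top\mathbf X_P)^{-1}$ indexed by $e$.

> **Algorithm 2: Test for the edge $e$**
>
> 1. For each $v\in\overline R\setminus e$, regress $X_v$ on $X_{pa(v)}$ by least squares. Record the coefficients $\widehat\beta_v\in\mathbb R^2$ of $(X_i,X_j)$ and the residual sum of squares $\mathrm{RSS}_v$.
> 2. Compute
> $$\widehat\Omega=(n-3)J_e+\sum_{v\in\overline R\setminus e}\left[\frac{n-q_v-2}{\mathrm{RSS}_v}\,\widehat\beta_v\widehat\beta_v^\top-J_{pa(v)}\right].\tag{2}$$
> 3. Keep $e$ if $\widehat\Omega_{ij}^2>(\epsilon/2)^2\,\widehat\Omega_{ii}\widehat\Omega_{jj}$.

The matrix $\widehat\Omega$ estimates the block $\Omega$ of $(\Sigma_{\overline R\,\overline R})^{-1}$ indexed by $e$. Subtracting $J_{pa(v)}$ removes a bias of order $1/n$ from each summand. The corresponding errors then add up to about $|\overline R|^{1/2}/n$ instead of $|\overline R|/n$.

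**Proposition 5.** Suppose that the clusters containing $e$ have at most $w$ vertices, and let $m=|\overline R|-2$. The following hold for every $\Theta\in\mathcal P(H)$.

(i) $\Omega_{ij}=\Theta_{ij}$, $\Omega_{ii}\le\Theta_{ii}$, and $\Omega_{jj}\le\Theta_{jj}$.

(ii) If $n\ge C_0(w+\sqrt m+\ell)$, then with probability at least $1-e^{-\ell}$,
$$\big\|\Omega^{-1/2}\,\widehat\Omega\,\Omega^{-1/2}-I\big\|_{\mathrm{op}}\le C_1\Big(\sqrt{\ell/n}+\sqrt{m\ell}/n\Big).$$

*Proof.* See Appendix B. ∎

## 5 Complete Graphs as Limits of the Model

Adding a large multiple of a positive semidefinite matrix to $\Theta$ confines $X$ near the kernel of that matrix. On the kernel, the zero pattern of $H$ may impose no constraint at all.

**Definition 6.** The space $\mathbb R^{V(W)}$ is *attainable*. If $U'$ is attainable and $M\in\mathcal L(W)$ satisfies $x^\top Mx\ge0$ on $U'$, then the subspace $\{x\in U':x^\top Mx=0\}$ is attainable. A subspace $U$ is *saturated* if every quadratic form on $U$ is the restriction of a matrix in $\mathcal L(W)$. We let $\nu_e$ be the largest $r$ such that the maps $x\mapsto x_A$ and $x\mapsto x_B$ both have rank at least $r$ on some attainable saturated subspace.

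We will show that $e$ is at least as hard to test as an edge of the complete graph on $\nu_e+2$ vertices. The next result compares this obstruction with the width on three families.

- **(F1) Chordal:** $H$ has no induced cycle of length four or more.
- **(F2) Excluded minor:** $H$ has no $K_h$ minor. Planar graphs satisfy this with $h=5$.
- **(F3) Well-connected:** the vertex connectivity of $H$ is at least $\alpha\Delta$, where $\Delta$ is the maximum degree. Connected vertex-transitive graphs satisfy this with $\alpha=2/3$ (Watkins, 1970).

**Proposition 7.** Under any one of (F1)–(F3), every edge satisfies $w_e\le K(\nu_e+1)$. Here $K=2$ under (F1), $K$ depends only on $h$ under (F2), and $K=3/\alpha$ under (F3).

*Proof.* See Appendix C. ∎

## 6 Theoretical Results and Analysis

### 6.1 Learning One Edge

**Theorem 8.** For every graph $H$ and every edge $e$,
$$c\left(\nu_e+\frac{\sqrt{k_e\ell}}{\epsilon}+\frac{\ell}{\epsilon^2}\right)\le n^*(H,e,\epsilon,\delta)\le C\left(w_e+\frac{\sqrt{k_e\ell}}{\epsilon}+\frac{\ell}{\epsilon^2}\right).$$
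Algorithms 1 and 2 attain the upper bound. Under any one of (F1)–(F3), the two bounds match, so that (1) holds with constants depending at most on $h$ or $\alpha$.

*Proof.* See Appendix D. ∎

In the following remarks, $\delta$ is fixed.

**Remark 9 (Arbitrary Graphs).** The bounds also match on any graph when $\epsilon\le\sqrt{k_e}/w_e$. In particular, they match for all $\epsilon$ when $\mathrm{tw}(H)=O(\sqrt{k_e})$. Since $w_e\le k_e+2$, the theorem shows that $n^*=O(\epsilon^{-2})$ if and only if $k_e=O(\epsilon^{-2})$.

**Remark 10 (Two Planar Examples).** First, let $W$ consist of $k$ isolated vertices, each joined to $i$ and $j$. Then $w_e=3$ and $n^*\asymp\sqrt k/\epsilon+\epsilon^{-2}$, so the sample size is unbounded on graphs of treewidth two. Next, let $W$ be the $k\times k$ grid, with $i$ joined to the top row and $j$ to the bottom row. Again $k_e=k$, but Lemma 17 below gives $n^*\asymp k+\epsilon^{-2}$. For comparison, the maximum likelihood estimate exists on every planar graph once $n\ge4$ (Gross and Sullivant, 2018).

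**Remark 11 (Computational Complexity).** Algorithm 2 solves at most $3k_e$ least squares problems, each with at most $6w_e$ predictors. The sets $Z(T)$ in Algorithm 1 can be approximated in polynomial time. There are two cases.

If no component of $W-Z(T)$ contains more than half of $T$, the algorithm of Feige et al. (2008) finds a set of size $O(\tau\sqrt{\log(\tau+2)})$ that leaves at most three quarters of $T$ in each component.

Otherwise, the heavy component misses $A$ or $B$, say $A$. For a set $Z'$, let $T'$ be the part of $T$ reachable from $A$ in $W-Z'$. A minimum cut computation minimizes $|Z'|+8\tau|T'|/|T|$. The minimum is at most $5\tau$, so $|Z'|\le5\tau$ and $|T'|\le5|T|/8$.

Replacing one half by three quarters in Appendix A changes only constants. Trying each value of $\tau$ therefore gives a polynomial time test, with $w_e\sqrt{\log w_e}$ in place of $w_e$ and the other two terms unchanged.

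### 6.2 Learning the Whole Graph

For the strengths in Definition 2, put
$$I_e(n)=\frac{n^2\epsilon_e^2}{n+k_e},\qquad N_0=\min\Big\{n\ge\max_ew_e:\ \sum_{e\in E(H)}\exp(-I_e(n))\le\delta\Big\}.$$

**Theorem 12.** For every graph $H$ and all strengths, applying Algorithms 1 and 2 to each edge gives $N^*\le CN_0$. Conversely, $N^*\ge cN_0$ under (F1), $N^*\ge c_\alpha N_0$ under (F3), and $N^*\ge c_hN_0/\sqrt{\log p}$ under (F2).

*Proof.* See Appendix E. ∎

**Remark 13 (Learning Weak Edges).** Suppose that $k_e\le\eta$ for all $e$. Give strength $\epsilon_1$ to the edges among $p_1$ specified vertices, and strength $\epsilon_2$ to the others. For fixed $\delta$, Theorem 12 gives
$$N^*=O\big(\eta+\epsilon_1^{-2}\log p_1+\epsilon_2^{-2}\log p\big).$$
The local factor $\log p_1$ identified by Vats and Nowak (2014) thus requires neither faithfulness nor a two-cluster structure, and the separator size enters additively. Their theorem bounds the separators of $G^*$ rather than those of $H$, and it includes a screening step, so the two statements are not nested.

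**Remark 14 (Scope).** The graph $H$ must be chosen independently of the observations used by the tests. The lower bounds concern the full model $\mathcal P(H)$, which allows arbitrarily weak edges and arbitrary condition numbers. Assumptions that exclude these can make the problem easier.

## 7 Summary and Future Work

We have determined the sample complexity of each edge of a chordal, minor-free, or well-connected supergraph, and shown that a junction tree built for that edge attains it. For an arbitrary supergraph, the two terms that depend on the edge strength are sharp.

Two gaps remain. Outside (F1)–(F3), our bounds for strong edges differ by the gap between $\nu_e$ and $w_e$, and we do not claim that $w_e$ is necessary there. Under (F2), we do not know whether the factor $\sqrt{\log p}$ in Theorem 12 can be removed.

## Appendix A. Proof of Proposition 4

**The bound $\tau\le w_e-2$.** Take a junction tree attaining $w_e$ and a set $T\subseteq V(W)$. Suppose that, for every cluster $C\supseteq e$, some two-sided component $D_C$ of $H-C$ contains more than half of $T$.

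The clusters meeting $D_C$ lie in one branch of the tree at $C$. Draw an arrow from $C$ to its neighbor $C'$ in that branch. Since $D_C$ is two-sided, the branch has a cluster containing $i$ and a cluster containing $j$. Hence $C'\supseteq e$. Following the arrows, we reach two adjacent clusters that point to each other. Their components are disjoint and each contains more than half of $T$, a contradiction. Thus $C\setminus e$ can serve as $Z(T)$ for some cluster $C\supseteq e$.

**Cluster sizes.** We show by induction that each two-sided pending set satisfies $|\partial_WD|\le4\tau$. This holds for the components of $W$. Case 2 leaves no two-sided component, because $S$ meets every path from $A$ to $B$.

In Case 3, write $Z_1=Z(\partial_WD)$ and $Z_2=Z(D\cap S)$. Let $D'$ be a two-sided component of $W[D]-Z$. It lies in a two-sided component $D_1$ of $W-Z_1$, and
$$\partial_WD'\subseteq Z_1\cup Z_2\cup(D_1\cap\partial_WD).$$
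The right side has at most $\tau+\tau+2\tau$ vertices. Similarly, $D'$ lies in a two-sided component of $W-Z_2$, so
$$|D'\cap S|\le|D\cap S|/2.\tag{3}$$
In particular, the algorithm terminates.

The output is a junction tree. Indeed, each new cluster consists of vertices of its parent and previously unused vertices, and the cluster at which $D$ is pending always contains $\partial_HD$. A cluster from Case 1 does not contain $e$. Every other cluster has at most $2\tau+4\tau+2$ vertices.

**Size of the region.** If Case 3 occurs, then $W$ has a two-sided component. Taking $T$ to be one vertex of this component shows that $\tau\ge1$.

Any two pending sets are nested or disjoint. By (3), for each $a\ge1$, the sets in Case 3 with $2^a\tau<|D\cap S|\le2^{a+1}\tau$ are pairwise disjoint. There are at most $k_e/(2^a\tau)$ of them. Case 3 therefore occurs at most $k_e/\tau$ times and adds at most $2k_e$ vertices to $\overline R$. Case 2 adds only vertices of $S$. Hence $|\overline R|\le3k_e+2$. ∎

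## Appendix B. Proof of Proposition 5

**Part (i).** Make every cluster a clique. In the resulting supergraph of $H$, the earlier neighbors of $v$ are exactly the vertices of the clique $pa(v)$. Completing squares from the last vertex to the first creates no new edges, and gives
$$x^\top\Theta x=x_e^\top\Sigma_{ee}^{-1}x_e+\sum_{v\notin e}\sigma_v^{-2}\Big(x_v-\sum_{u\in pa(v)}\beta_{vu}x_u\Big)^2.\tag{4}$$
Thus, given the earlier variables, $X_v$ follows a linear regression on $X_{pa(v)}$ with noise variance $\sigma_v^2$.

The set $\overline R$ is an initial segment of the ordering, so its marginal precision is obtained by dropping the terms with $v\notin\overline R$. With $b_v=(\beta_{vi},\beta_{vj})^\top/\sigma_v$, we get
$$\Omega=\Sigma_{ee}^{-1}+\sum_{v\in\overline R\setminus e}b_vb_v^\top.$$
Each dropped term involves at most one of $x_i$ and $x_j$. This proves (i).

**Part (ii).** Fix $z\in\mathbb R^2$ with $z^\top\Omega z=1$. Put $t_0^2=z^\top\Sigma_{ee}^{-1}z$, $t_v=z^\top b_v$, and $a_v=z^\top J_{pa(v)}z$. Then $t_0^2+\sum_vt_v^2=1$.

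For $e\subseteq P\subseteq\overline R$, the Wishart identity (Muirhead, 1982, Theorem 3.2.12) states that
$$z^\top J_Pz\ \sim\ z^\top(\Sigma_{PP}^{-1})_{ee}\,z\,\big/\,\chi^2_{n-|P|+1}.\tag{5}$$
The numerator is at most one. To see this, note that the inverse of $(\Sigma_{PP}^{-1})_{ee}$ is the covariance of $X_e$ given $X_{P\setminus e}$, which decreases as $P$ grows. Taking $P=e$, we may write $(n-3)z^\top J_ez=t_0^2Y_0$ with $Y_0\sim(n-3)/\chi^2_{n-1}$.

By (4) and the theory of Gaussian linear regression,
$$z^\top\widehat\beta_v/\sigma_v=t_v+\sqrt{a_v}\,\xi_v,\qquad Y_v:=\frac{(n-q_v-2)\sigma_v^2}{\mathrm{RSS}_v}\sim\frac{n-q_v-2}{\chi^2_{n-q_v}}.$$
Here $\xi_v$ is standard normal, and $\xi_v$ and $Y_v$ are independent of each other and of all earlier columns of the data. Substituting into (2),
$$z^\top\widehat\Omega z-1=t_0^2(Y_0-1)+\sum_v\Big[t_v^2(Y_v-1)+2t_v\sqrt{a_v}\,Y_v\xi_v+a_v(Y_v\xi_v^2-1)\Big].\tag{6}$$

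We next truncate. The $2m+1$ chi-squared variables above have at least $n/2$ degrees of freedom, so each falls below $n/4$ with probability at most $e^{-n/32}$. For large $C_0$, we have $(2m+1)e^{-n/32}\le e^{-\ell}/12$. Outside an event of this probability, (6) is unchanged when $Y_v$ and $a_v$ are replaced by
$$\tilde Y_v=\min(Y_v,4),\qquad\tilde a_v=\min(a_v,4/n).$$

Let $\mu_v=\mathbb E\tilde Y_v$. Since $\mathbb EY_v=1$, we have $0\le1-\mu_v\le\mathrm{Var}(Y_v)\le C/n$. Also, $\tilde Y_v$ is a $C/\sqrt n$-Lipschitz function of a standard Gaussian vector, so $\tilde Y_v-\mu_v$ is sub-Gaussian with variance proxy $C/n$.

Up to an error of at most $(1+4m/n)C/n$, the truncated version of (6) is the sum of
$$M_1=\sum_vt_v^2(\tilde Y_v-\mu_v),\qquad M_2=\sum_v2t_v\sqrt{\tilde a_v}\,\tilde Y_v\xi_v,\qquad M_3=\sum_v\tilde a_v(\tilde Y_v\xi_v^2-\mu_v),$$
where $M_1$ includes the index $0$. Each $\tilde a_v$ is determined by the earlier columns. Conditioning successively on the columns gives
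$$\mathbb Ee^{\lambda M_1}\le e^{C\lambda^2/n},\qquad\mathbb Ee^{\lambda M_2}\le e^{C\lambda^2/n},\qquad\mathbb Ee^{\lambda M_3}\le e^{Cm\lambda^2/n^2}.$$
The first two bounds hold for all $\lambda$. The third holds for $|\lambda|\le cn$, because $0\le\tilde Y_v\xi_v^2\le4\xi_v^2$ is sub-exponential.

By Chernoff's bound, with probability at least $1-e^{-\ell}/3$,
$$|z^\top\widehat\Omega z-1|\le C\Big(\sqrt{\ell/n}+\sqrt{m\ell}/n+\ell/n+m/n^2\Big).$$
The first two terms dominate the last two, since $n\ge\ell$ and $n\ge\sqrt m$. Apply this bound to $z=\Omega^{-1/2}u$ for $u=(1,0)^\top$, $(0,1)^\top$, and $(1,1)^\top/\sqrt2$. These three values control every entry of the symmetric matrix in (ii). ∎

## Appendix C. Proof of Proposition 7

### C.1 Chordal and Well-Connected Graphs

A chordal graph has a junction tree whose clusters are cliques. Hence $e$ lies in a clique $C$ with $|C|\ge w_e$. The vectors supported on $C\setminus e$ form an attainable saturated subspace, and $C\setminus e\subseteq A\cap B$. Thus $\nu_e\ge w_e-2$, which settles (F1).

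For (F3), we use the following theorem of Lovász et al. (1989). The vertices of an $r$-connected graph on $p'$ vertices can be assigned vectors in $\mathbb R^{p'-r}$ so that nonadjacent vertices receive orthogonal vectors and any $p'-r$ of the vectors are linearly independent.

Let $H$ have connectivity $r+2\ge3$, so that $W$ is $r$-connected. The Gram matrix of such vectors for $W$ is positive semidefinite and belongs to $\mathcal L(W)$. Its kernel $U$ is attainable and has dimension $r$. Every nonzero vector of $U$ has fewer than $r$ zero entries. Since $|A|,|B|\ge r$, both restriction maps are injective on $U$.

If $U$ were not saturated, some nonzero symmetric matrix with columns in $U$ would be orthogonal to $\mathcal L(W)$. It would vanish on the diagonal and on the edges of $W$. Each of its columns would then have more than $r$ zeros, and so would be zero. This contradiction shows that $\nu_e\ge r$.

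Consequently, $\alpha\Delta\le\nu_e+2$, an inequality that is trivial when the connectivity is at most two. We conclude that $w_e\le k_e+2\le\Delta+1\le(3/\alpha)(\nu_e+1)$.

### C.2 Tools for Graphs with an Excluded Minor

An *$L$-mesh* is the union of $L$ disjoint paths, called rows, and $L$ disjoint paths, called columns, with the following properties. Each row meets each column in a nonempty path. Each column runs from the first row to the last and meets the rows in order, and each row does the same with the columns.

A graph with a $2L\times2L$ grid minor contains an $L$-mesh as a subgraph. This is because the grid contains an $L$-mesh of maximum degree three, and a minor of maximum degree three always occurs as a subdivision. We therefore state the linear grid theorem as follows.

**Theorem 15 (Demaine and Hajiaghayi, 2008).** For each $h$, there is a constant $c_h'$ such that every $K_h$-minor-free graph of treewidth at least $c_h'L$ contains an $L$-mesh.

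An *$s$-haven* in $G$ assigns a component $\phi(Z)$ of $G-Z$ to each set $Z$ with $|Z|\le s$, so that $Z\subseteq Z'$ implies $\phi(Z')\subseteq\phi(Z)$ (Seymour and Thomas, 1993). If $Q=\phi(Z)$, then $\partial Q\subseteq Z$ and $Q=\phi(\partial Q)$.

An $L$-mesh in $G$ defines an $(L-1)$-haven $\phi_G$. The component $\phi_G(Z)$ is the one that contains all rows and columns avoiding $Z$.

The next lemma uses a minimality argument in the style of Diestel et al. (1999).

**Lemma 16.** Let $\phi$ be a $2s$-haven in $G$. Let $Q$ be inclusion-minimal among the sets $\phi(Z)$ with $|Z|\le s$.

(i) Every value of $\phi$ contained in $Q$ has at least $s$ boundary vertices. In particular, $|\partial Q|=s$.

(ii) For any $v\in Q$ and any disjoint sets $C_1,C_2\subseteq\partial Q$ of equal size, $G[Q\cup C_1\cup C_2]-v$ contains a linkage of size $|C_1|$ from $C_1$ to $C_2$.

*Proof.* Suppose that a value $Q'\subseteq Q$ has $|\partial Q'|<s$. For $u\in Q'$, the set $\phi(\partial Q'\cup\{u\})$ contradicts the minimality of $Q$. This proves (i).

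If (ii) fails, Menger's theorem gives a set $D\ni v$ with $|D|\le|C_1|$ that meets all paths from $C_1$ to $C_2$ in $G[Q\cup C_1\cup C_2]$. The connected set $Q'=\phi(\partial Q\cup D)$ is a proper subset of $Q$. It cannot have neighbors in both $C_1\setminus D$ and $C_2\setminus D$. Hence $\partial Q'\subseteq(\partial Q\setminus C_a)\cup D$ for $a=1$ or $a=2$. Then $|\partial Q'|\le s$, again contradicting minimality. ∎

**Lemma 17.** Suppose that $W$ has a grid minor with $2g$ rows and $g$ columns. If each of $A$ and $B$ meets branch sets in at least $r$ different columns, then $\nu_e\ge r$.

*Proof.* For $0\le t<c\le g$, merge the branch sets in column $c$ and rows $g+1-c+2t$ and $g+2-c+2t$ into a set labeled $(c,t)$. Merge the remaining upper part of column $c$ into $(c,0)$, and its remaining lower part into $(c,c-1)$. For $t\le c-2$, the sets $(c,t)$, $(c,t+1)$, and $(c-1,t)$ are pairwise adjacent.

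Let $U'$ consist of the vectors that take a constant value $x_{c,t}$ on each merged set and vanish elsewhere. It is attainable: use the sum of $(x_u-x_v)^2$ over the edges inside merged sets, plus the sum of $x_v^2$ over all other vertices.

On $U'$, the nonnegative form
$$\sum_{c}\ \sum_{t\le c-2}(x_{c,t+1}-x_{c,t}-x_{c-1,t})^2$$
is the restriction of a matrix in $\mathcal L(W)$, by the adjacencies just noted. Its kernel $U$ is attainable. It has free coordinates $z_c=x_{c,0}$, and on $U$,
$$x_{c,t}=\sum_{u=0}^t\binom tu z_{c-u}.$$

The square $x_{c,t}^2$ is the restriction of a diagonal matrix. It contains $z_cz_{c-t}$ with a nonzero coefficient, and all its other monomials $z_az_b$ have $|a-b|<t$. By induction on $t$, these squares span all quadratic forms. Thus $U$ is saturated.

Finally, the value at any vertex in column $c$ is $z_c$ plus a combination of $z_1,\ldots,z_{c-1}$. Vertices in different columns therefore give linearly independent functionals on $U$. ∎

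### C.3 Graphs with an Excluded Minor

Fix an integer $r\ge1$, and put
$$s=8r,\qquad L=16s,\qquad y=3\lceil c_h'L\rceil+3.$$
We show that $\tau>2y$ implies $\nu_e\ge r$. Taking $r=\nu_e+1$ and using $w_e\le6\tau+2$ then settles (F2).

**Step 1: A well-linked set.** Since $\tau>2y$, there is a set $T$ with the following property. For every $Z$ with $|Z|\le2y$, some two-sided component $\phi_0(Z)$ of $W-Z$ contains more than half of $T$. Any two of these components intersect, so $\phi_0$ is a $2y$-haven.

Apply Lemma 16 with parameter $y$ to obtain a set $Q_0$, and let $Y=\partial_WQ_0$. Then $|Y|=y$, and $Y$ is *well-linked*: any two disjoint subsets of $Y$ of equal size are joined by a linkage of that size.

There is also a linkage of size $y$ from $Y$ to $A$. Otherwise, a set $D$ with $|D|<y$ meets all such paths. The set $\phi_0(Y\cup D)\subseteq Q_0$ meets $A$, so it has no neighbor in $Y\setminus D$. Its boundary then lies in $D$, contradicting Lemma 16(i). The same argument applies to $B$.

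**Step 2: A mesh that cannot be cut off from $A$ or $B$.** Let $F$ be a minimal induced subgraph of $W$ that contains $Y$ and in which $Y$ is well-linked.

Some set of at most $\mathrm{tw}(F)+1$ vertices leaves at most half of $Y$ in each component of $F$. Group these parts of $Y$, treating the deleted vertices of $Y$ as singletons, into two classes of size at least $y/3$. The deleted set meets every path between the classes, so $\mathrm{tw}(F)+1\ge y/3$. By Theorem 15, $F$ contains an $L$-mesh $\Gamma$. All havens below are defined by $\Gamma$.

We claim that $\phi_F(Z)$ meets $Y$ whenever $|Z|\le2s$. If not, choose a minimal such component $Q$ that misses $Y$, and a vertex $v\in Q$. Lemma 16 applies to $Q$ with parameter $2s$.

Consider a linkage in $F$ from $Y_1$ onto $Y_2$, where these are disjoint subsets of $Y$. Orient its paths, and take their maximal subpaths in $F[Q\cup\partial_FQ]$ that have at least one edge. The first and last vertices of these subpaths form disjoint sets $C_1,C_2\subseteq\partial_FQ$ of equal size. Replace the subpaths by the linkage from Lemma 16(ii). The resulting directed graph has in-degrees and out-degrees at most one, with sources $Y_1$ and sinks $Y_2$. It contains a linkage from $Y_1$ onto $Y_2$ that avoids $v$. Thus $Y$ is well-linked in $F-v$, a contradiction that proves the claim.

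It follows that $|\phi_F(Z)\cap Y|>s$ whenever $|Z|\le s$, since otherwise we could add these vertices to $Z$. Hence, for any $Z\subseteq V(W)$ with $|Z|\le s$, the set $\phi_W(Z)$ contains more than $s$ vertices of $Y$. In each linkage from Step 1, some path starting at one of these vertices avoids $Z$. Therefore
$$\phi_W(Z)\text{ is two-sided whenever }|Z|\le s.\tag{7}$$

**Step 3: Paths that leave most of the mesh untouched.** Add to $W$ a set $R$ of $s$ new vertices. Join $4r$ of them to all of $A$, and the other $4r$ to all of $B$. By (7), the enlarged graph $G$ satisfies
$$\phi_G(Z)\cap R\ne\emptyset\quad\text{whenever }|Z|<s.\tag{8}$$
Delete edges outside $\Gamma$ from $G$ for as long as (8) remains true.

Call a set *tight* if it misses $R$ and equals $\phi_G(Z)$ for some $Z$ with $|Z|\le s$. The set $\phi_G(R)$ is tight. By (8), every tight set has exactly $s$ boundary vertices. Let $Q$ be a minimal tight set, and let $D=\partial_GQ$.

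We first show that $Q$ lies in every tight set $Q'$. Some row avoids $\partial Q\cup\partial Q'$, and it lies in $Q\cap Q'$. Hence $\phi_G(\partial(Q\cup Q'))\subseteq Q\cup Q'$, and (8) gives $|\partial(Q\cup Q')|\ge s$. Boundary size is submodular, so
$$|\partial(Q\cap Q')|\le|\partial Q|+|\partial Q'|-|\partial(Q\cup Q')|\le s.$$
Thus $\phi_G(\partial(Q\cap Q'))$ is a tight subset of $Q\cap Q'$. Minimality gives $Q\subseteq Q'$.

Now let $f$ be an edge of $G$ outside $\Gamma$. Since $f$ cannot be deleted, $\phi_{G-f}(Z)$ misses $R$ for some $Z$ with $|Z|<s$. By (8), exactly one end $u$ of $f$ lies in this component. The set $\phi_G(Z\cup\{u\})$ is tight and contains neither end of $f$. We conclude that every edge of $G$ with an end in $Q$ belongs to $\Gamma$. Let $\Gamma_Q\subseteq\Gamma$ be the graph formed by these edges. Its vertex set is $Q\cup D$.

We record two linkages.

(a) *There are $s$ disjoint paths from $R$ to $D$ that avoid $Q$.* If $|Z|<s$, then $\phi_G(Z)$ meets $R$ and contains a row lying in $Q$. So $Z$ does not separate $R$ from $D$. Apply Menger's theorem, and stop each path at its first vertex in $D$.

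(b) *For any row, $\Gamma_Q$ contains $s$ disjoint paths from $D$ to that row.* Suppose that a set $Z$ with $|Z|<s$ meets all such paths. The set $\phi_G(D\cup Z)\subseteq Q$ contains a column, so it meets the row. It then has no neighbor in $D\setminus Z$. Its boundary lies in $Z$ and it misses $R$, contradicting (8).

Remove the new vertices from the paths in (a). We obtain disjoint paths in $W-Q$, of which $4r$ run from $A$ to $D$ and $4r$ run from $B$ to $D$. Label each vertex of $D$ by $A$ or $B$ accordingly.

**Step 4: Routing to distinct columns.** Give height $a$ to the vertices on row $a$ of $\Gamma$, and height $a+\frac12$ to the column vertices strictly between rows $a$ and $a+1$. A path in $\Gamma$ meets every row whose height lies between the heights of its ends. Call a row or column *clean* if it avoids $D$. Clean rows and columns lie in $Q$, and at most $s$ rows and $s$ columns are not clean.

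Divide the rows into four bands of $4s$ consecutive rows. The height range of some band contains at most $s/4=2r$ vertices of $D$. Select $2r$ vertices of each label outside this range. The band has at least $3s$ clean rows. Choose clean rows $a<b$ in it so that exactly $s$ clean rows lie in $[a,b]$, and at least $s$ clean rows of the band lie on each side of $[a,b]$.

Apply (b) to row $a$. Take the paths that start at selected vertices above the band, and stop them when they first reach row $a-1$. Let their number be $s_1\le4r$. Each meets every row of the band above $a$. Form the union of

- these $s_1$ paths,
- the clean rows of the band above $a$, and
- the initial segment of each clean column, up to its first vertex on row $a$.

Any set of fewer than $s_1$ vertices misses one of the paths, one of the rows, and one of the column segments. The union of these three is connected. By Menger's theorem, the $s_1$ selected vertices can be joined by disjoint paths to the vertices at which $s_1$ distinct clean columns first meet row $a$. These paths lie in $Q$ except for their first vertices, and lie above row $a$ except for their last vertices.

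The paths from selected vertices below the band meet every row of the band below $b$. The same argument routes these vertices to distinct clean columns on row $b$, from below. Each column is reached at most twice in total, so each label reaches at least $r$ columns.

Choose $g=4r$ clean columns that include all the columns reached. Their segments between rows $a$ and $b$, together with the $s=2g$ clean rows in $[a,b]$, give a grid minor with $2g$ rows and $g$ columns. Join each routed path to its path from $A$ or $B$ in $W-Q$, and add the result to the branch set at which it ends. The branch sets remain disjoint. Lemma 17 now gives $\nu_e\ge r$. ∎

## Appendix D. Proof of Theorem 8

### D.1 Upper Bound

Use the junction tree of Proposition 4, for which $w\le6w_e$ and $m\le3k_e$. If the constant $C$ in the theorem is large enough, Proposition 5(ii) shows that, with probability at least $1-\delta$,
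$$|\widehat\Omega_{ab}-\Omega_{ab}|\le\frac\epsilon4\sqrt{\Omega_{aa}\Omega_{bb}}\qquad\text{for all }a,b\in e.$$
On this event, let $\widehat\rho=|\widehat\Omega_{ij}|/(\widehat\Omega_{ii}\widehat\Omega_{jj})^{1/2}$, and apply Proposition 5(i).

If $\rho_e=0$, then $\Omega_{ij}=0$, so $\widehat\rho\le(\epsilon/4)/(7/8)<\epsilon/2$. If $|\rho_e|\ge\epsilon$, then $|\Omega_{ij}|\ge\epsilon\sqrt{\Omega_{ii}\Omega_{jj}}$, so $\widehat\rho\ge(3\epsilon/4)/(9/8)>\epsilon/2$. Algorithm 2 is correct in both cases.

### D.2 Passing to an Attainable Subspace

Let $\mathcal P_U$ be the set of positive definite forms on $\mathbb R^e\oplus U$ that are restrictions of matrices in $\mathcal L(H)$. Such a form $q$ defines a Gaussian distribution with density proportional to $e^{-q/2}$. We compute its value of $\rho_e$ from the block indexed by $e$. For a prior $\pi$, let $P_\pi$ be the mixture distribution of $n$ observations.

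**Lemma 18.** Let $n\ge n^*(H,e,\epsilon,\delta)$, and let $U$ be attainable. If $\pi_0$ and $\pi_1$ are priors on $\mathcal P_U$ supported on $\{\rho_e=0\}$ and $\{|\rho_e|\ge\epsilon\}$, respectively, then $\mathrm{TV}(P_{\pi_0},P_{\pi_1})\ge1-2\delta$.

*Proof.* Gaussian distributions depend continuously on $q$ in total variation, so it suffices to consider finitely supported priors. For $U=\mathbb R^{V(W)}$, the claim follows from the definition of $n^*$.

Suppose that the claim holds for $U'$, and that $U$ is obtained from $U'$ and $M$ as in Definition 6. Write $U'=U\oplus U''$. For each $q$ in the support of either prior, choose a matrix $\Theta\in\mathcal L(H)$ that restricts to $q$. Let $q_\lambda$ be the restriction of $\Theta+\lambda M$ to $\mathbb R^e\oplus U'$. For $x\in\mathbb R^e\oplus U$ and $y\in U''$,
$$q_\lambda(x+\lambda^{-1/2}y)\longrightarrow q(x)+y^\top My\qquad\text{as }\lambda\to\infty.$$
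The limit is positive definite. Thus $q_\lambda\in\mathcal P_{U'}$ for large $\lambda$, and it has the same value of $\rho_e$ as $q$.

The change of coordinates does not depend on $q$. In the coordinates $(x,y)$, the distribution defined by $q_\lambda$ converges in total variation to the product of the distribution defined by $q$ and one fixed Gaussian distribution. The distance between the two lifted mixtures therefore converges to $\mathrm{TV}(P_{\pi_0},P_{\pi_1})$. The claim follows by induction. ∎

Let $n=n^*$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) shows that the priors in Lemma 18 satisfy, in either order,
$$\mathrm{KL}(P_{\pi_0}\,\|\,P_{\pi_1})\ge\log\frac1{4\delta}\ge\frac\ell2.\tag{9}$$

### D.3 The Three Lower Bounds

**The term $\ell/\epsilon^2$.** Compare the identity matrix with the matrix obtained from it by setting $\Theta_{ij}=\Theta_{ji}=-\epsilon$. The divergence for $n$ observations is at most $n\epsilon^2$ in either order. By (9), $n\ge\ell/(2\epsilon^2)$.

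**The term $\sqrt{k_e\ell}/\epsilon$.** Let $k=k_e\ge1$, and take $k$ disjoint paths from $A$ to $B$. As in Lemma 17, the vectors that take a constant value $z_a$ on path $a$ and vanish elsewhere form an attainable subspace $U$. For every $\mu\in\mathbb R^k$, the model $\mathcal P_U$ contains
$$q_\mu=x_i^2+x_j^2-2\epsilon x_ix_j+\sum_{a=1}^k\big(z_a-\mu_a(x_i+x_j)\big)^2.$$
Let $\pi_1$ be the point mass at $\mu=0$, where $\rho_e=\epsilon$. Let $\pi_0$ be uniform on $\mu\in\{\pm\sqrt{\epsilon/k}\}^k$, where $\rho_e=0$.

The pair $(X_i,X_j)$ has the same distribution in all these models, and $\mathrm{Var}(X_i+X_j)=2/(1-\epsilon)\le4$. Let $\mathbf u\in\mathbb R^n$ collect the observed values of $X_i+X_j$. Given the columns of $i$ and $j$, the other $k$ columns are independent under either mixture. For any $\theta\in\mathbb R^n$, the bound $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$\mathrm{KL}\Big(\tfrac12\mathcal N(\theta,I)+\tfrac12\mathcal N(-\theta,I)\,\Big\|\,\mathcal N(0,I)\Big)\le\log\cosh\|\theta\|^2\le\tfrac12\|\theta\|^4.\tag{10}$$
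Taking $\theta=\sqrt{\epsilon/k}\,\mathbf u$ and summing over the columns,
$$\mathrm{KL}(P_{\pi_0}\,\|\,P_{\pi_1})\le\frac{\epsilon^2\,\mathbb E\|\mathbf u\|^4}{2k}\le\frac{24n^2\epsilon^2}{k}.$$
By (9), $n\ge\sqrt{k\ell/48}\,/\epsilon$.

**The term $\nu_e$.** Let $r=\nu_e$, and take a subspace as in Definition 6. Since it is saturated, all its subspaces are attainable and saturated. Choose a generic subspace $U$ of dimension $r$, so that both restriction maps are injective on $U$. Every linear functional on $U$ is then a combination of the coordinates in $A$, and also of those in $B$. Hence $\mathcal P_U$ contains every positive definite form in $r+2$ variables.

Suppose that $n\le r-1$. Let $\zeta,\zeta',\xi_i,\xi_j\in\mathbb R$ and $Y\in\mathbb R^{r-1}$ be independent standard Gaussians, and set
$$X_i=\sqrt\epsilon\,\zeta+\sqrt{1-\epsilon}\,\xi_i,\qquad X_j=\sqrt\epsilon\,\zeta+\sqrt{1-\epsilon}\,\xi_j.$$
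For a fixed $\beta\in\mathbb R^{r-1}$, let the coordinates in $U$ be $(Y,\beta^\top Y+\zeta)$ under the null hypothesis, and $(Y,\beta^\top Y+\zeta')$ under the alternative. The partial correlations are $0$ and $\epsilon$, respectively. In both cases, use the prior $\beta\sim\mathcal N(0,\lambda I)$.

Condition on all $n$ copies of $(\zeta,\zeta',\xi_i,\xi_j,Y)$. The $n\times(r-1)$ matrix $\mathbf Y$ has rank $n$ almost surely. Only the last column of the data differs between the hypotheses. Its conditional distribution is $\mathcal N(\boldsymbol\zeta,\lambda\mathbf Y\mathbf Y^\top)$ in one case and $\mathcal N(\boldsymbol\zeta',\lambda\mathbf Y\mathbf Y^\top)$ in the other. Their total variation distance tends to zero as $\lambda\to\infty$. By dominated convergence, so does the distance between the mixtures. This contradicts Lemma 18, so $n\ge\nu_e$.

Averaging the three bounds gives the lower bound of the theorem. The last assertion follows from Proposition 7, since $\ell/\epsilon^2\ge1$. ∎

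## Appendix E. Proof of Theorem 12

**Upper bound.** Put $\ell_e=I_e(N_0)$, so that $\ell_e\ge\ell$. Each of $w_e$, $\sqrt{k_e\ell_e}/\epsilon_e$, and $\ell_e/\epsilon_e^2$ is at most $N_0$. By Theorem 8, with $CN_0$ observations the test for $e$ errs with probability at most $\exp(-\ell_e)$. These probabilities sum to at most $\delta$.

**Lower bounds.** Let $n=N^*$, and let $\widehat G$ be an estimator attaining it. This estimator tests each edge, so the lower bounds of Theorem 8 apply to $n$. For any $n'$,
$$\exp(-I_e(n'))\le\exp(-n'\epsilon_e^2/2)+\exp\big(-n'^2\epsilon_e^2/(2k_e)\big),\tag{11}$$
and the second term may be omitted when $k_e\le n'$. We bound the sum of each term over the edges.

Let $P_0$ be the distribution of the data when $\Theta=I$. For any distribution $P$ and event $\mathcal E$, data processing gives $\mathrm{KL}(P\|P_0)\ge P(\mathcal E)\log(1/P_0(\mathcal E))-\log2$. Therefore
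$$P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P_0(\mathcal E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(P\|P_0)\big).\tag{12}$$

Apply (12) to the model with the single edge $e$ of strength $\epsilon_e$, and to the event $E(\widehat G)=\{e\}$. These events are disjoint, and each is a failure under $P_0$. Hence $\sum_e\exp(-2n\epsilon_e^2)\le4\delta$. Raising this to the sixth power, we obtain, for every graph,
$$\sum_e\exp(-12n\epsilon_e^2)\le(4\delta)^6\le\delta/2.\tag{13}$$

*Case (F3).* Here $n\ge\max\{1,\alpha\Delta-2\}$. For a suitable $n'=C_\alpha n$, we have $n'\ge24n$ and $n'\ge\Delta+1\ge\max\{k_e,w_e\}$. By (11) and (13), $N_0\le n'$.

*Case (F2).* Theorem 8 gives $n\ge c_hw_e$ and $n\ge c\sqrt{k_e\ell}/\epsilon_e$ for every edge. For a suitable $n'=C_hn\sqrt{\log p}$, the second term in (11) is at most $\delta/(2p^2)$. Together with (13), this gives $N_0\le n'$.

*Case (F1).* In a chordal graph, $k_e=|A\cap B|$. Otherwise, a shortest path from $A$ to $B$ avoiding $A\cap B$ would form, with $i$ and $j$, an induced cycle of length at least four.

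Assign each vertex independently and uniformly to $V_1$ or $V_2$. Call an edge with $k_e\ge1$ *good* if both its ends lie in $V_1$ and at least half of their common neighbors lie in $V_2$. Each edge with $k_e\ge1$ is good with probability at least $1/8$.

For a good edge, let $D=A\cap B\cap V_2$, and consider the form
$$\sum_{v\notin D}x_v^2+\sum_{v\in D}\big(x_v-\mu_v(x_i+x_j)\big)^2,\qquad\mu_v=\pm\sqrt{2\epsilon_e/|D|},$$
with independent uniform signs. Then $|\rho_e|=2\epsilon_e/(1+2\epsilon_e)\ge\epsilon_e$, and $e$ is the only true edge inside $V_1$. By (10), the divergence of this mixture from $P_0$ is at most
$$24n^2\epsilon_e^2/|D|\le48n^2\epsilon_e^2/k_e.$$

Apply (12) to the disjoint events $E(\widehat G[V_1])=\{e\}$, and then average over the partition. This gives
$$\sum_{e:\,k_e\ge1}\exp(-96n^2\epsilon_e^2/k_e)\le32\delta.$$
Since $\delta\le1/100$, taking the sixth power yields
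$$\sum_{e:\,k_e\ge1}\exp(-576n^2\epsilon_e^2/k_e)\le(32\delta)^6\le\delta/2.$$
With (11) and (13), we get $\sum_e\exp(-I_e(34n))\le\delta$. Also, $n\ge\max\{1,w_e-2\}\ge w_e/3$ for every edge. Hence $N_0\le34N^*$. ∎
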